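# Acceleration with an Order Oracle: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lobanov, Gasnikov and Krasnov stated that comparisons of function values suffice to minimize a strongly convex, coordinate-smooth function at the rate $(1-\sqrt{\mu_{1-\alpha}}/S_{\alpha/2})^N$ of accelerated coordinate descent. We prove this rate in one page, from two summed estimates and Hölder's inequality. The method has to change, because a two-dimensional quadratic shows that the original algorithm is not accelerated. We use a restarted plane search in the style of Nemirovski, whose memory receives one random sign per step. It has no step size, radius or momentum coefficient, and the proof needs no potential function. We also count all comparisons made by inexact searches. The resulting bound removes a logarithm of the condition number from the authors' later revision of their theorem.

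## 1 Introduction

In many black-box problems, one can learn which of two candidates is better but cannot assign a value to either. We study

$$\min_{x\in\mathbb R^d} f(x) \tag{1}$$

when $f$ is accessible only through the noiseless *Order Oracle*

$$\phi(x,y)=\operatorname{sign}[f(x)-f(y)]. \tag{2}$$

The main theorem of Lobanov, Gasnikov and Krasnov [1, Theorem 4.1] asserts that this oracle permits acceleration. With inner searches treated as exact, it states that $N$ iterations give

$$\mathbb E f(x_N)-f(x^*)\le\Big(1-\frac{\sqrt{\mu_{1-\alpha}}}{S_{\alpha/2}}\Big)^N F_0. \tag{3}$$

The statement is false for OrderACDM, the algorithm it names (Proposition 3.1). What can be proved is that some method using only (2) attains (3) with $O(N)$ searches, each of logarithmic cost. The authors' revision [2] also takes this route. It introduces a considerably more involved algorithm and loses a logarithm in the rate. We give a short proof without that loss.

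**Table 1.** Number of comparisons needed for accuracy $\varepsilon$. Here $\theta=\sqrt{\mu_{1-\alpha}}/S_{\alpha/2}$, $B\ge F_0$, $R\ge\|x_0-x^*\|$, $L$ is a global smoothness constant, and $\kappa=\max\{L,\max_iL_i^\alpha\}/\mu_{1-\alpha}$. Note that $1/\theta\le d\sqrt\kappa$.

| Reference | Comparisons | Coordinate-wise rate? |
|---|---|---|
| Lobanov et al., revision [2] | $O\big(\theta^{-1}(1+\log\kappa)\log\frac B\varepsilon\,\log\frac{d\kappa B}{\varepsilon}\big)$ | yes |
| Richtárik and Mahran [3], convex case | $\tilde O\big(d\sqrt{LR^2/\varepsilon}\big)$ | no |
| Lobanov [4] | $O\big(d\sqrt{L/\mu}\,\log\frac{F_0}\varepsilon\big)$ | no |
| This paper | $O\big(\theta^{-1}\log\frac{F_0}\varepsilon\,\log\frac{F_0}{\theta\varepsilon}\big)$ | yes |

### 1.1 Our contributions

- We prove (3) for a method with three searches per step and at most $16N$ steps on average (Theorem 3.2). As in [1], searches are exact and only $L_i$ and $\mu_{1-\alpha}$ are known. The whole proof is Appendix A.
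- We remove the assumption of exact searches and count every oracle call (Theorem 4.2).
- We show that OrderACDM does not satisfy (3), even with different absolute constants (Proposition 3.1).

### 1.2 Main assumptions and notations

**Notation.** Fix $\alpha\in[0,1]$. Let $\|\cdot\|$ be the Euclidean norm and $\mathbf e_i$ the coordinate vectors. Put $\|x\|_{[1-\alpha]}^2=\sum_iL_i^{1-\alpha}x_i^2$, $F(x)=f(x)-f(x^*)$ and $F_0=F(x_0)$, where $x^*$ solves (1). We abbreviate

$$\mu=\mu_{1-\alpha},\qquad S=S_{\alpha/2}=\sum_iL_i^{\alpha/2},\qquad \theta=\frac{\sqrt\mu}{S},\qquad p_i=\frac{L_i^{\alpha/2}}S,\qquad P=\operatorname{diag}(p).$$

**Assumption 1.1 (Smoothness).** The function $f$ is differentiable, and there are $L_i>0$ with $|\nabla_if(x+h\mathbf e_i)-\nabla_if(x)|\le L_i|h|$ for all $x,h,i$.

**Assumption 1.2 (Strong convexity).** For some $\mu>0$ and all $x,y$,
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac\mu2\|y-x\|_{[1-\alpha]}^2.$$

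The global smoothness constant assumed in [1] is not needed.

From now on we work in the variables $L_i^{(1-\alpha)/2}x_i$. This rescaling preserves comparisons and coordinate lines. It makes $\|\cdot\|_{[1-\alpha]}$ Euclidean and turns the coordinate constants into $L_i^\alpha=S^2p_i^2$. The assumptions then give

$$f(x+h\mathbf e_i)\le f(x)+h\nabla_if(x)+\tfrac12S^2p_i^2h^2,\qquad \|x-x^*\|^2\le\frac{2F(x)}\mu. \tag{4}$$

Since $\mu\le S^2p_i^2$ for every $i$, we have $\theta\le1/d$. One line search solves the case $d=1$, so we assume $d\ge2$. In particular, $\theta\le1/2$.

### 1.3 Paper organization

Section 2 reviews earlier work. Section 3 gives the method and the main theorem, and Section 4 treats inexact searches. Sections 5 and 6 discuss the results and conclude. The proofs are in the appendices.

## 2 Related Works

**Algorithms with Order Oracle.** Saha, Koren and Mansour [5] use the fact that a random direction, oriented by one comparison, is on average proportional to the normalized gradient. The revision [2] feeds weighted directions of this kind into a momentum sequence and descends by coordinate line searches. We keep both ingredients. That method also uses blocks of three steps, a bisection for ratios of derivatives, clipping, an adaptive radius, and two alternating kinds of epochs. None of these is needed here.

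Lobanov's FOCUS [4] draws independent directions for descent and for momentum, as we do, and needs only four comparisons per iteration. Its analysis uses a product potential, a rank-one change of metric and anchoring, and it adapts a radius in the strongly convex case.

**Subspace methods.** Minimizing over the plane spanned by the current displacement and a sum of past gradients goes back to Nemirovski. See [6, Section 7.3], which includes restarts, and [7]. The argument closest to ours is that of Richtárik and Mahran [3, Theorem 2.1]. They sum unit gradients, using weights that also appear in Levy [8], and recover each direction with $\tilde O(d)$ comparisons.

We take from [3] the plane, the two orthogonality relations, and the bound on the sum of gaps divided by gradient norms. Our observation is that one weighted random sign can replace the whole gradient direction. The estimates then hold only in expectation, and Hölder's inequality takes the place of their pathwise telescoping.

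**Coordinate descent methods.** With access to partial derivatives, the complexity $O(\theta^{-1}\log(1/\varepsilon))$ and the probabilities $p_i$ are due to Allen-Zhu et al. [9] and Nesterov and Stich [10], following Nesterov [11]. Bounds in terms of $d\sqrt L$, as in [3, 4], do not imply this complexity. For example, take $f(x)=\frac12(\sum_ix_i)^2+\frac\mu2\|x\|^2$ with $\mu\le1$ and $\alpha=1$. Then $d\sqrt L$ exceeds $S$ by a factor of order $\sqrt d$.

## 3 Accelerated Method

We first explain why the algorithm must change. OrderACDM adds a large momentum step along $\mathbf e_{i_k}$ (line 8 of [1, Algorithm 2]). It then minimizes along the same coordinate (lines 9–10), which erases that step.

**Proposition 3.1.** *For $0<\mu<1$, let $f(s,t)=\frac12(s^2+t^2)-(1-\mu)st$ and $x_0=(1,1)$. Then $\theta=\sqrt\mu/2$, but every run of OrderACDM with exact searches satisfies*
$$F(x_N)\ge(1-\mu)^{2N}F_0.$$
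*Hence it obeys no bound $C(1-c\theta)^NF_0$ with absolute constants $C,c>0$.*

The proof is in Appendix C.

The underlying difficulty is that comparisons do not reveal the size of the gradient, so they do not say how long a momentum step should be. Algorithm 1 stores only a momentum *direction* $q_k$ and leaves the length to a plane search.

> **Algorithm 1. Plane search with sign memory**
>
> **Input:** $x_0$, probabilities $p$, epoch length $K$, number of epochs $M$. Set $a\leftarrow x_0$.
>
> **Repeat $M$ times:**
>
> - Set $z_0=a$ and $q_0=0$.
> - For $k=0,\dots,K-1$, perform one *step*, with fresh independent draws:
>   1. Let $y_k$ minimize $f$ on $a+\operatorname{span}\{z_k-a,\;q_k\}$.
>   2. Draw $i_k\sim p$, and let $z_{k+1}$ minimize $f$ on $y_k+\mathbb R\mathbf e_{i_k}$.
>   3. Draw $v_k\sim\mathcal N(0,P^{-1})$, and let $s_k=-\operatorname{sign}\big(\arg\min_t f(y_k+tv_k)\big)$.
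>   4. Set $q_{k+1}=q_k+s_kPv_k$.
> - Set $a\leftarrow z_K$.
>
> **Return** $x_{\rm out}=a$.

Each minimizer exists and is unique by strong convexity. As in [1], this section treats the searches as exact.

**Theorem 3.2.** *Under Assumptions 1.1 and 1.2, Algorithm 1 with $K=\lfloor8/\theta\rfloor$ satisfies*
$$\mathbb EF(x_{\rm out})\le2^{-M}F_0.$$
*Consequently, for every integer $N\ge0$:*

*(a) If $M\sim\mathrm{Binomial}(N,2\theta)$ is drawn independently, the method makes at most $16N$ steps in expectation, and*
$$\mathbb Ef(x_{\rm out})-f(x^*)\le\Big(1-\frac{\sqrt{\mu_{1-\alpha}}}{S_{\alpha/2}}\Big)^NF_0.$$

*(b) If $M=\lfloor2\theta N\rfloor$, it makes at most $16N$ steps in every run, and the same bound holds with $2F_0$ in place of $F_0$.*

Accuracy $\varepsilon$ therefore takes $O\big(\frac{S_{\alpha/2}}{\sqrt{\mu_{1-\alpha}}}\log\frac{F_0}\varepsilon\big)$ steps, the complexity announced in [1]. The random $M$ in (a) serves only to remove the factor 2 caused by rounding. The proof is in Appendix A.

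## 4 Inexact Searches

Line 3 needs only a sign, which one comparison can approximate. The next lemma shows that the plane search in line 1 costs the same order of comparisons as a line search.

**Lemma 4.1.** *Let $A$ be an affine subspace of dimension at most two. Suppose that a given point $x\in A$ lies within distance $D$ of the minimizer of $f$ on $A$. For $0<r\le D$, one can use $O(\log(2D/r))$ comparisons to find $y\in A$ with*
$$f(y)\le f(x),\qquad f(y)\le\min_Af+\tfrac12S^2r^2.$$

**Theorem 4.2.** *Let Assumptions 1.1 and 1.2 hold, let $0<\varepsilon\le F_0/2$, and let $M\ge1$. Algorithm 1 with $K=\lceil21/\theta\rceil$ has an implementation that uses only $x_0,\alpha,(L_i),\mu,\varepsilon,M$ and oracle (2), and satisfies*
$$\mathbb EF(x_{\rm out})\le2^{-M}F_0+\varepsilon.$$
*Every run makes $O\big(\frac M\theta\log\frac{F_0}{\theta\varepsilon}\big)$ comparisons.*

After $M=\lceil\log_2(F_0/\varepsilon)\rceil$ epochs the expected error is at most $2\varepsilon$. This gives the last row of Table 1, and in particular the oracle complexity $\tilde O\big(\frac{S_{\alpha/2}}{\sqrt{\mu_{1-\alpha}}}\log\frac1\varepsilon\big)$ claimed in [1]. Both statements are proved in Appendix B.

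## 5 Discussion

The proof is short because an epoch halves the expected gap from *any* starting point, without an estimate of that gap. No radius has to be tracked, and an unlucky epoch needs no special treatment.

The method has two costs. It searches planes and non-coordinate lines, and it spends sixteen steps for each iteration counted in (3). By Lemma 4.1, these affect the number of comparisons only by an absolute constant. It also keeps the logarithmic cost of inner searches, which is present in [1–3] and which [4] avoids under global smoothness. Like the theorem of [1], our results concern noiseless comparisons.

## 6 Conclusion

The accelerated coordinate rate is attainable with the Order Oracle, although not by the algorithm first proposed for it. One plane search, one coordinate search and one random sign per step suffice, and the guarantee survives when all searches use finitely many comparisons.

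---

# APPENDIX

## A Proof of Convergence for Accelerated Algorithm 1

We prove Theorem 3.2. Fix an epoch and condition on its starting point $a$. Let $\mathbb E_k$ denote expectation given all draws before step $k$; these determine $y_k$ and $q_k$. Put

$$g_k=\nabla f(y_k),\qquad G_k=\|P^{-1/2}g_k\|,\qquad u_k=s_kPv_k,\qquad c=\sqrt{2/\pi}.$$

If $G_k=0$, then $F(y_k)=0$ and $s_k=0$, and we read every quotient by $G_k$ as zero. The values never increase: $F(z_{k+1})\le F(y_k)\le F(z_k)$.

**Descent.** Minimizing the first bound in (4) over $h$ and averaging over $i_k$ gives

$$F(y_k)-\mathbb E_kF(z_{k+1})\ge\sum_ip_i\frac{g_{k,i}^2}{2S^2p_i^2}=\frac{G_k^2}{2S^2}.$$

Summing over the epoch, we obtain

$$\sum_{k<K}\mathbb E\,G_k^2\le2S^2F(a). \tag{5}$$

**Memory.** By convexity along the line, $s_k=\operatorname{sign}\langle g_k,v_k\rangle$. Write $v_k=P^{-1/2}\xi$ with $\xi$ standard Gaussian, and let $n=P^{-1/2}g_k/G_k$. Then $u_k=\operatorname{sign}\langle n,\xi\rangle\,P^{1/2}\xi$. If $G_k>0$, then $n$ is a unit vector, $\mathbb E_k|\langle n,\xi\rangle|=c$, and the part of $\xi$ orthogonal to $n$ is centered and independent of $\langle n,\xi\rangle$. So in all cases

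$$\mathbb E_ku_k=cP^{1/2}n=c\,\frac{g_k}{G_k},\qquad\mathbb E_k\|u_k\|^2\le\operatorname{tr}P=1. \tag{6}$$

The plane search makes $g_k$ orthogonal to both $q_k$ and $y_k-a$. The first relation and (6) give $\mathbb E_k\|q_{k+1}\|^2\le\|q_k\|^2+1$, so $\mathbb E\|q_K\|^2\le K$. The second relation and convexity give
$$F(y_k)\le\langle g_k,y_k-x^*\rangle=\langle g_k,a-x^*\rangle.$$
Divide by $G_k$ and sum. By (6), Cauchy–Schwarz and (4),

$$\sum_{k<K}\mathbb E\,\frac{F(y_k)}{G_k}\le\frac1c\,\mathbb E\langle q_K,a-x^*\rangle\le\frac{\sqrt K}{c}\,\|a-x^*\|\le\sqrt{\frac{\pi KF(a)}\mu}. \tag{7}$$

**Combining the estimates.** Apply Hölder's inequality jointly to the sum and the expectation. By (7) and (5),

$$K\,\mathbb E\big[F(z_K)^{2/3}\big]\le\sum_{k<K}\mathbb E\Big[\Big(\frac{F(y_k)}{G_k}\Big)^{2/3}\big(G_k^2\big)^{1/3}\Big]\le\Big(\frac{\pi KF(a)}\mu\Big)^{1/3}\big(2S^2F(a)\big)^{1/3}.$$

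We have $F(z_K)\le F(a)^{1/3}F(z_K)^{2/3}$ and $\theta K\ge8-\theta\ge7.5>\sqrt{16\pi}$. Therefore

$$\mathbb EF(z_K)\le\Big(\frac{2\pi}{\theta^2K^2}\Big)^{1/3}F(a)\le\frac12F(a). \tag{8}$$

Iterating over the epochs gives $\mathbb EF(x_{\rm out})\le2^{-M}F_0$.

In case (a), $\mathbb E\,2^{-M}=(1-\theta)^N$ and $\mathbb E[MK]=2\theta NK\le16N$.

In case (b), $MK\le16N$ and $2^{-M}\le2\cdot4^{-\theta N}\le2(1-\theta)^N$, because $4^{-\theta}\le1-\theta$ on $[0,\frac12]$. ∎

## B Proofs for Inexact Searches

We use two standard inequalities (for the first, compare [11]):

$$0\le f(y+h)-f(y)-\langle\nabla f(y),h\rangle\le\tfrac12S^2\|h\|^2,\qquad\|\nabla f(y)\|^2\ge2\mu F(y). \tag{9}$$

For the upper bound in the first, write $y+h=\sum_ip_i(y+h_i\mathbf e_i/p_i)$, then use convexity, (4) and $p_i\le1$. The second follows by minimizing both sides of Assumption 1.2.

### B.1 Proof of Lemma 4.1

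Let $Q$ be the set of points of $A$ within distance $r$ of the minimizer on $A$. By (9), $f\le\min_Af+\frac12S^2r^2$ on $Q$. It suffices to find a point that is no worse than some point of $Q$, and to return the better of it and $x$.

Dimension zero is trivial. On a line, golden-section search finds a point of $Q$ with $O(\log(2D/r))$ comparisons. In a plane we combine cone cuts, an idea from [6, 12], with the shallow-cut ellipsoid update.

Maintain an ellipse $E$. Initially it is the disc of radius $2D$ about $x$, which contains $Q$. In each round, choose affine coordinates in which $E$ is the unit disc. With 11 comparisons, find a vertex $w$ of largest value in a regular 12-gon of circumradius $\frac1{20}$ centered at the origin. Rotate so that $w=(\frac1{20},0)$, and let $w',w''$ be its neighbors.

Suppose $u=w+s(w-w')+t(w-w'')$ with $s,t\ge0$. Convexity gives
$$(1+s+t)f(w)\le f(u)+sf(w')+tf(w''),$$
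so $f(u)\ge f(w)$. These points form the cone $u_1-\frac1{20}\ge|u_2|\tan15^\circ$. Since $\tan15^\circ<0.27<\frac13-\frac1{20}$, the cone contains every point of $E$ with $u_1\ge\frac13$.

All other points of $E$ satisfy $\|u\|^2+\frac12(u_1+1)(u_1-\frac13)\le1$, that is,
$$\tfrac32\big(u_1+\tfrac19\big)^2+u_2^2\le\tfrac{32}{27}.$$
Take this as the next ellipse. The area is multiplied by $\frac{32}{27}\sqrt{2/3}<0.97$.

After $O(\log(2D/r))$ rounds the area is below that of $Q$. So some round discarded a point $u\in Q$, and in that round $f(w)\le f(u)$. The best of the selected vertices is the required point. ∎

### B.2 Proof of Theorem 4.2

**Search radius.** Let $R_0=\sqrt{2F_0/\mu}$. By (4), the set $\{f\le f(x_0)\}$ has diameter at most $2R_0$. Start from $t=\sqrt{\varepsilon/\mu}$ and double $t$ until none of the $2d$ points $x_0\pm t\mathbf e_i$ is better than $x_0$. This stops with $t\le4R_0$, after $O(d\log(F_0/\varepsilon))$ comparisons.

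At that moment (4) gives $|\nabla_if(x_0)|\le S^2p_i^2t/2$. By (9), $R_0\le\|\nabla f(x_0)\|/\mu\le t/(2\theta^2)$. Thus $D=t/\theta^2$ satisfies $2R_0\le D\le4R_0/\theta^2$.

**Implementation.** Put

$$\delta=\frac1{6\sqrt K},\qquad r=\frac{\delta\sqrt{2\mu\varepsilon}}{S^2}\le D.$$

Perform lines 1 and 2 by Lemma 4.1, starting from $z_k$ and $y_k$ respectively. Values never increase, so $D$ is always a valid radius. Replace the search in line 3 by the single comparison

$$s_k=\phi(y_k+\tau_kv_k,\;y_k),\qquad\tau_k=\delta r/\|v_k\|^2.$$

Since $D/r\le4\sqrt{F_0/\varepsilon}/(\delta\theta^4)$ and $d\le1/\theta$, the number of comparisons is as claimed.

It remains to repeat Appendix A with small errors while the gap exceeds $\varepsilon$, in the manner of [3, Theorem 3.1]. We keep the notation of Appendix A and let $\chi_k=\mathbf 1\{F(y_k)>\varepsilon\}$. This indicator is known before the draws of step $k$ and is nonincreasing in $k$.

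**Errors in one step.** Suppose $\chi_k=1$. Then $G_k\ge\|g_k\|\ge\sqrt{2\mu\varepsilon}$, so $S^2r\le\delta G_k$. This has three consequences.

1. The coordinate search loses at most $\frac12S^2r^2\le G_k^2/(4S^2)$. Hence $F(y_k)-\mathbb E_kF(z_{k+1})\ge G_k^2/(4S^2)$.

2. Let $h$ be the projection of $g_k$ onto $\operatorname{span}\{z_k-a,q_k\}$. By (9), moving from $y_k$ by $-h/S^2$ gains at least $\|h\|^2/(2S^2)$. By Lemma 4.1, it gains at most $\frac12S^2r^2$. Hence $\|h\|\le\delta G_k$.

3. By (9), $s_k$ can differ from $\operatorname{sign}\langle g_k,v_k\rangle$ only if $\langle g_k,v_k\rangle\in[-\delta^2G_k/2,\,0]$. Conditionally, this variable is $\mathcal N(0,G_k^2)$, so the event has probability at most $\delta^2/4$. Cauchy–Schwarz and (6) then give $\|\mathbb E_ku_k-cg_k/G_k\|\le2\sqrt{\delta^2/4}=\delta$.

**Summation.** Let $\bar q_k=\sum_{j<k}\chi_ju_j$, which equals $q_k$ whenever $\chi_k=1$. Items 2 and 3 give

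$$\mathbb E\|\bar q_{k+1}\|^2\le\mathbb E\|\bar q_k\|^2+4\delta\,\mathbb E\|\bar q_k\|+1.$$

Since $4\delta\sqrt{2K}<1$, induction yields $\mathbb E\|\bar q_k\|^2\le2k$ for all $k\le K$.

Let $R=\sqrt{2F(a)/\mu}$, so that $\|a-x^*\|\le R$ and $\|y_k-a\|\le2R$. When $\chi_k=1$, convexity and items 2 and 3 give
$$\langle\mathbb E_ku_k,a-x^*\rangle\ge c\,\frac{F(y_k)}{G_k}-3\delta R.$$
Summing this inequality, and separately item 1, we obtain

$$\sum_{k<K}\mathbb E\,\frac{\chi_kF(y_k)}{G_k}\le\frac Rc\big(\sqrt{2K}+3\delta K\big)\le2\sqrt{\frac{\pi KF(a)}\mu},\qquad\sum_{k<K}\mathbb E\,\chi_kG_k^2\le4S^2F(a).$$

These are (7) and (5) with the right sides doubled.

Put $H(x)=F(x)\mathbf 1\{F(x)>\varepsilon\}$. Since $H(z_K)\le\chi_kF(y_k)$ for every $k$, the Hölder step leading to (8) gives

$$\mathbb EH(z_K)\le2\Big(\frac{2\pi}{\theta^2K^2}\Big)^{1/3}F(a)\le\frac12F(a),$$

where we used $21^2>128\pi$. If $F(a)\le\varepsilon$, then $H(z_K)=0$. So $\mathbb EH(z_K)\le H(a)/2$ in all cases. Iterating over the epochs and using $H\le F\le H+\varepsilon$ proves the theorem. ∎

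## C Proof of Proposition 3.1

The Hessian of $f$ has unit diagonal and eigenvalues $\mu$ and $2-\mu$. Thus all hypotheses of [1, Theorem 4.1] hold, with $L_1=L_2=1$, $S=2$, $x^*=0$ and $F_0=\mu$. Minimizing along one coordinate replaces it by $1-\mu$ times the other.

OrderACDM maintains two sequences $x_k,z_k$ with $z_0=x_0$. Each of $x_{k+1}$ and $z_{k+1}$ is obtained by minimizing along $\mathbf e_{i_k}$ from a convex combination of $x_k$ and $z_k$. Indeed, the multiple of $\mathbf e_{i_k}$ added in its line 8 does not change the line being searched.

By induction, both coordinates of $x_k$ and of $z_k$ are at least $(1-\mu)^k$. Therefore
$$F(x_N)\ge\tfrac\mu2\|x_N\|^2\ge(1-\mu)^{2N}F_0.$$
Given $c>0$, choose $\mu$ so small that $(1-\mu)^2>1-c\sqrt\mu/2>0$. Letting $N\to\infty$ then rules out every constant $C$. ∎
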